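# Escape of a noisy linear system at the critical data rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the scalar system $X_{n+1}=aX_n+Z_n-U_n$ with i.i.d. noise, whose controller receives one of $M$ symbols per step, in the critical case $M=a$. Kostina, Peres, Ranade and Sellke conjectured that such a system cannot be stabilized even in probability. We prove this whenever the initial state has a density and the noise is not constant. For $a\ge2$ and a bounded initial density, we then determine how the best probability of lying in a fixed interval after $N$ steps decays. If the noise has a density and a finite mean, it is of order $1/N$. If the noise is bounded, integer-valued and not constant, it is $N^{-\gamma+o(1)}$, where $\gamma\in(0,1]$ is the $L^p$-improving exponent of the law of $\sum_j a^{-j}Z_j$. This exponent can be arbitrarily small. For $d$-dimensional systems with all modes strictly unstable, the rate $1/N$ becomes $N^{-d}$. For noise with a density and a finite mean, the state can be made recurrent at the critical rate if and only if $d=1$.

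**Index Terms.** Linear stochastic control, data rate theorem, stability in probability, hypercontractivity.

## I. Introduction

We study what a controller can still do when it is one quantization bin short of stabilizing a linear system. The system is
$$X_{n+1}=aX_n+Z_n-U_n, \tag{1}$$
where $a\ge1$, and $Z_1,Z_2,\dots$ are i.i.d. copies of a random variable $Z$, independent of $X_1$. An *$M$-bin causal quantizer-controller* sends $Q_n=\mathsf f_n(X_1,\dots,X_n)\in[M]\triangleq\{1,\dots,M\}$ at time $n$ and applies $U_n=\mathsf g_n(Q_1,\dots,Q_n)$.

Kostina, Peres, Ranade and Sellke [1] showed that $\lfloor a\rfloor+1$ bins keep the $\beta$-th moment of the state bounded if $X_1$ and $Z$ have a finite moment of some higher order. They call the system *stabilizable in probability* if $\limsup_n\mathbb P[X_n\in\mathcal I]>0$ can be achieved for some bounded interval $\mathcal I$. They proved that this requires $M\ge\lceil a\rceil$ when $X_1$ has a density [1, Th. 3], and conjectured that it requires $M\geq\lfloor a\rfloor+1$. The open case is $M=a$.

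Some noise is needed for the conjecture to hold: if $Z$ is constant and $X_1$ is bounded, then $a$ bins keep the state bounded. For i.i.d. noise this is the only obstruction.

**Theorem 1 (stability in probability).** *Let $X_1$ have a density, and let $Z$ not be a.s. constant. If $M\le a$, then $\mathbb P[X_n\in\mathcal I]\to0$ for every $M$-bin causal quantizer-controller and every bounded interval $\mathcal I$.*

Our main results are quantitative. Fix an integer $a\ge2$ and a bounded interval $\mathcal I$ of positive length, and put
$$\pi_N\triangleq\sup\mathbb P[X_{N+1}\in\mathcal I]. \tag{2}$$
The supremum is over all $a$-bin causal quantizer-controllers, which may depend on $N$. Throughout, $c$ and $C$ are positive constants that do not depend on $N$ or on the quantizer-controller.

**Theorem 2 (continuous noise).** *Let $M=a\ge2$, and let $N$ be sufficiently large.*

*(i) If $\mathbb E|Z|<\infty$, then $\pi_N\ge c/N$.*

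*(ii) If $X_1$ has a bounded density and the law of $Z$ has a nonzero absolutely continuous part, then $\pi_N\le C/N$.*

Part (ii) can fail for integer noise. Let $Z$ be bounded and put $W\triangleq\sum_{j\ge1}a^{-j}Z_j$. Call $s\in[0,1]$ *admissible* if there is a $C$ such that
$$\int_E\mathbb P[x+W\in F]\,dx\le C\,(|E|\,|F|)^{(1+s)/2} \tag{3}$$
for all Borel sets $E,F\subset\mathbb R$ of finite Lebesgue measure. This is the restricted weak-type form of the statement that convolution with the law of $W$ maps $L^{2/(1+s)}$ into $L^{2/(1-s)}$. The left side of (3) is at most $\min\{|E|,|F|\}$, so the admissible values form an interval containing $0$. We call their supremum $\gamma$ the *$L^p$-improving exponent* of $W$.

**Theorem 3 (integer noise).** *Let $M=a\ge2$, let $X_1$ have a bounded density, and let $Z$ be bounded, integer-valued and not constant. Then*
$$\pi_N=N^{-\gamma+o(1)}. \tag{4}$$
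*Moreover:*

*(a) $0<\gamma\le\log_a(1/\max_z\mathbb P[Z=z])$.*

*(b) $\gamma=1$ if and only if $W$ is uniformly distributed modulo $1$.*

*(c) If $a=2$ and $\mathbb P[Z=1]=1-\mathbb P[Z=0]=\varepsilon\in(0,\frac12)$, then $\frac{\varepsilon}{1-\varepsilon}\le\gamma\le\log_2\frac1{1-\varepsilon}$.*

For example, if $a=3$ and $Z=\pm1$ with equal probabilities, the decay exponent of $\pi_N$ is the $L^p$-improving exponent of the middle-thirds Cantor measure.

The data rate theorem goes back to Baillieul [2] and Wong and Brockett [3] for bounded disturbances, and to Nair and Evans [4] for unbounded ones. The converses for stability in probability in [5], [6, Th. 3.1] and [1, Th. 3] concern rates strictly below $\log a$. At $M=a$, the entropy power argument of [1], [4] shows that $(\mathbb E|X_N|^\beta)^{1/\beta}\ge c\sqrt N$ when the noise has finite differential entropy, but it gives no bound on $\mathbb P[X_N\in\mathcal I]$. Since $\pi_N$ does not change when $\mathcal I$ is translated, Theorem 2(ii) gives $\mathbb P[|X_{N+1}|\le r]\le C(1+r)/N$. Under its assumptions the state therefore escapes at least linearly in probability.

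A question similar to (2) was studied for controlled random walks, without a rate constraint, by Gurel-Gurevich, Peres and Zeitouni [7], who also found arbitrarily small exponents. The $L^p$-improving property of Cantor measures is due to Oberlin [8], Beckner, Janson and Jerison [9], and Christ [10]. We are not aware of an earlier link between this property and quantized control.

Our converse uses the methods of Nash [11] and De Giorgi [12]. The additional ingredient is an estimate, in terms of Wiener's quadratic variation [13], of what the quantizer loses each time it cuts the state space. This estimate gives the scale $N$ in place of the diffusive scale $\sqrt N$.

Section II presents the achievable schemes, and Section III proves the converses. Section IV treats vector systems and recurrence. Two lemmas and parts (a)–(c) of Theorem 3 are proved in the Appendix.

## II. Achievable schemes

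### A. The idea

Put $S_n\triangleq X_1+\sum_{j<n}a^{-j}Z_j$. The quantizer knows $S_n$ at time $n$. For any estimate $\hat S_n$ based on $Q_1,\dots,Q_n$, the controller can arrange that
$$X_{n+1}=a^n(S_{n+1}-\hat S_n).$$
So the task is to convey $N$ base-$a$ digits of $S_{N+1}$ using $N$ symbols. We let the two parties share random variables. This does not increase $\pi_N$, because they can be fixed at their best values.

The difficulty is that later noise may send a carry into a digit that has already been transmitted. If each digit is sent with a delay of $D$ steps, this has probability of order $a^{-D}$ per digit. A delay of about $\log_aN$ is therefore safe. It leaves the last $D$ digits to be guessed, at a cost of about $1/N$.

With integer noise, the first $D$ time slots can be put to use. The last $D$ digits of $\lfloor a^NS_{N+1}\rfloor$ depend only on $X_1$ and on the last $D$ noises. The quantizer can send the corresponding digits of $X_1$ *first*, and hope that those noises vanish. In the setting of Theorem 3(c) this costs $(1-\varepsilon)^D$, which is much larger than $2^{-D}$.

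More generally, the quantizer can begin by naming any small set that contains a block of late digits and is likely to survive the noise. Inequality (3) measures how good such sets can be.

### B. Delayed digits

*Proof of Theorem 2(i).* Let $R=2(1+\mathbb E|Z|)N$. Let $\Theta$ be shared and uniform on $[0,1)$, and put $y_n=\Theta+S_n/R$. At time $n$ the quantizer sends $\lfloor a^ny_n\rfloor\bmod a$.

Let $\mathcal G$ be the event that $y_1\in[0,1)$ and $\lfloor a^ny_{n+1}\rfloor=\lfloor a^ny_n\rfloor$ for $1\le n\le N$. We have $a^ny_{n+1}=a^ny_n+Z_n/R$, and $a^ny_n$ is uniform modulo $1$ given $X_1$ and the noise. Hence
$$\mathbb P[\mathcal G^c\mid X_1]\le\frac{|X_1|+N\,\mathbb E|Z|}{R}\le\frac12\quad\text{if }|X_1|\le N. \tag{5}$$

On $\mathcal G$, by induction, the controller knows $\lfloor a^ny_{n+1}\rfloor$ at each time $n\le N$. It therefore knows an interval of length $R$ that contains $a^nS_{n+1}$. By drawing $a^n\hat S_n$ uniformly from a suitable interval of length $R+|\mathcal I|$, it puts $X_{n+1}$ in $\mathcal I$ with probability $|\mathcal I|/(R+|\mathcal I|)$. Taking $n=N$ proves the claim. ∎

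### C. The algorithm for integer noise

Let $Z$ be as in Theorem 3, with $|Z|\le B$ for an integer $B$. If $\gamma=1$, the lower bound in (4) follows from Theorem 2(i). Otherwise fix $s\in(\gamma,1]$. We show that $\pi_N\ge cN^{-s}$ for large $N$.

Write $G_k=\mathbb Z/a^k\mathbb Z$ and $Y_k=\sum_{j=1}^ka^{k-j}Z_j$. For $E,F\subset G_k$ let
$$P_k(E,F)\triangleq\mathbb P[\zeta\in E,\ \zeta+Y_k\in F],$$
where $\zeta$ is uniform on $G_k$ and independent of $Y_k$. The substitution $\zeta\mapsto-\zeta-Y_k$ shows that $P_k(-F,-E)=P_k(E,F)$.

**Lemma 1.** *If $s\in[0,1]$ is not admissible, then for every $\Lambda$ there are $k\geq1$, integers $0\le e_1,e_2\le k$, and sets $E,F\subset G_k$ of sizes $a^{k-e_1}$ and $a^{k-e_2}$ such that*
$$P_k(E,F)>\Lambda\,a^{-(e_1+e_2)(1+s)/2}. \tag{6}$$

*Proof.* Appendix A. ∎

Fix such $k,E,F$ for $\Lambda=2(2B+1)$. Note that $e_1+e_2\ge1$. Let $m$ be the least integer for which $D\triangleq m(e_1+e_2)$ satisfies $a^D\ge2BN$. Then $a^D\le CN$, and $N_0\triangleq N-2mk$ is positive for large $N$.

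Let $\Theta$ be shared and uniform on $\{0,\dots,a^N-1\}$, and put $\xi=(\lfloor a^NX_1\rfloor+\Theta)\bmod a^N$. Then $\xi$ is uniform and independent of $X_1$ and the noise. The controller tries to learn the integer
$$T\triangleq\xi+\sum_{j=1}^Na^{N-j}Z_j .$$

Split $\{1,\dots,N\}$ into consecutive blocks $\mathcal B_0,\dots,\mathcal B_{2m}$, where $\mathcal B_b$ ends at $N_b\triangleq N_0+bk$. Splitting the digits of $\xi$ in the same way gives
$$T=\sum_{b=0}^{2m}a^{N-N_b}T_b,\qquad T_b\triangleq\xi_b+\sum_{j\in\mathcal B_b}a^{N_b-j}Z_j,$$
where the $\xi_b$ are independent and uniform on $\{0,\dots,a^{|\mathcal B_b|}-1\}$.

For $b\ge1$, let $(E_b,F_b)$ be $(E,F)$ if $b$ is odd and $(-F,-E)$ if $b$ is even. For each $b\geq1$, the parties share a list of $a^k/|E_b|$ independent uniform elements of $G_k$.

The quantizer produces the following string. Whenever an instruction cannot be carried out, it fills the allotted slots arbitrarily.

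1. For $b=1,\dots,2m$, send the index of the first element $\theta_b$ of the $b$-th list such that $\xi_b-\theta_b\in E_b$. This takes $D$ slots in total. Then stay idle for $k$ slots.
2. For $j=1,\dots,N_0$, send in slot $D+k+j$ the digit of weight $a^{N_0-j}$ of $T_0\bmod a^{N_0}$. In computing it, replace the noises that have not yet occurred by $0$.
3. For $b=1,\dots,2m$, send the position of $T_b-\theta_b\in G_k$ within $F_b$. This takes $\log_a|F_b|$ slots for block $b$, and $2mk-D$ slots in total.

The string has length $N+k$. Step 3 is causal, because at least $(D+k+N_0)+((b-1)k-D)=N_b$ slots precede the message about block $b$.

The controller is silent until time $N$. It then guesses uniformly at random the last $k$ symbols of the string, and the $2m+1$ carries $\lfloor T_b/a^{|\mathcal B_b|}\rfloor\in\{-B,\dots,B\}$. If all instructions were carried out and all digits and guesses are correct, it knows every $T_b$, and hence $T$.

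### D. Analysis

In Step 2, the noises omitted from the $j$-th digit contribute at most $Ba^{N_0-j-D}$ in absolute value. Since $\xi_0$ is uniform, that digit is wrong with probability at most $Ba^{-D}$. So all digits in Step 2 are correct with probability at least $1-BNa^{-D}\ge\frac12$.

For $b\ge1$, the differences between $\xi_b$ and the list elements are independent and uniform on $G_k$. So $\theta_b$ exists with probability at least $1-e^{-1}\geq\frac12$, and in that case $\xi_b-\theta_b$ is uniform on $E_b$. Step 3 can then be carried out with probability $P_k(E,F)\,a^k/|E_b|$.

By (6), two consecutive blocks both succeed and have their carries guessed correctly with probability at least
$$\frac{P_k(E,F)^2\,a^{e_1+e_2}}{4(2B+1)^2}\ge a^{-(e_1+e_2)s}.$$
Different blocks are independent. The controller therefore finds $T$ with probability at least
$$\frac{a^{-k}}{2(2B+1)}\,a^{-Ds}\ge cN^{-s},$$
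on an event that is independent of $X_1$.

Finally, $a^NS_{N+1}=T-\Theta+a^Nr+\eta$, where $r$ is an integer with $|r|\le|X_1|+1$, and $\eta\in[0,1)$. With probability bounded below, the controller can guess $r$, and can guess $\eta$ accurately enough to put $X_{N+1}$ in $\mathcal I$. Thus $\pi_N\ge cN^{-s}$, which proves the lower bound in (4). ∎

## III. Converse

For a function $u$ on $[M]^n\times\mathbb R^d$, write
$$\|u\|^2\triangleq M^{-n}\sum_w\int u(w,x)^2dx,\qquad\tau_tu(w,x)\triangleq u(w,x+t),\qquad\Delta_tu\triangleq\tau_tu-u.$$
Let $f$ be the density of $X_1$, and let $Z'$ be an independent copy of $Z$.

### A. Stability in probability

*Proof of Theorem 1.* By conditioning on $\{f(X_1)\le b\}$ and letting $b\to\infty$, we may assume that $f$ is bounded. For $w\in[M]^n$, let $p_n(w,\cdot)$ and $\tilde p_n(w,\cdot)$ be $M^n$ times the sub-probability densities of $X_{n+1}$ and of $aX_n-U_n$ on the event $\{(Q_1,\dots,Q_n)=w\}$. Put $p_0=f$.

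The $n$-th symbol splits $p_{n-1}(w,\cdot)$ into nonnegative parts $q_1,\dots,q_M$, and $\tilde p_n(wi,\cdot)$ is a translate of $\frac Maq_i(\cdot/a)$. Since $\sum q_i^2\le(\sum q_i)^2$ and $M\le a$, we get $\|\tilde p_n\|\le\|p_{n-1}\|$.

Next, $p_n=\mathbb E\,\tau_{-Z}\tilde p_n$, so
$$\|\tilde p_n\|^2-\|p_n\|^2=\tfrac12\mathbb E\|\Delta_{Z-Z'}\tilde p_n\|^2\ge\tfrac12\mathbb E\|\Delta_{Z-Z'}p_n\|^2.$$
Summing over $n$ gives $\mathbb E\sum_{n\geq1}\|\Delta_{Z-Z'}p_n\|^2\le2\|f\|^2$. Hence $\|\Delta_tp_n\|\to0$ for some $t\ne0$.

Replacing $t$ by an integer multiple, we may assume that the intervals $\mathcal I+jt$ are disjoint. For each fixed $j$, the norms of $p_n$ on $\mathcal I$ and on $\mathcal I+jt$ differ by $o(1)$. So $k\limsup_n\|p_n1_{\mathcal I}\|^2\le\|f\|^2$ for every $k$. By the Cauchy–Schwarz inequality,
$$\mathbb P[X_{n+1}\in\mathcal I]\le|\mathcal I|^{1/2}\|p_n1_{\mathcal I}\|\to0.\qquad∎$$

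### B. The value function

The quantitative argument is the same in every dimension, so we give it in the form needed in Section IV. The state is in $\mathbb R^d$, and $\mathcal I$ is a ball. The gain is a matrix $A$ whose eigenvalues all have modulus greater than $1$, with $|\det A|=M$. The density $f$ is bounded. We treat two cases:

- **(S)** The law of $Z$ has a nonzero absolutely continuous part.
- **(L)** $d=1$, $A=a$, and $Z$ is as in Theorem 3.

Fix $N$ and a controller, and let $\mathsf g(w)$ be its action after receiving the string $w$. Define $h_n\colon[M]^n\times\mathbb R^d\to[0,1]$ by $h_N(w,x)=1_{\mathcal I}(x)$ and
$$h_n(w,x)=\max_{i\in[M]}\mathbb E\,h_{n+1}\big(wi,\ Ax-\mathsf g(wi)+Z\big). \tag{7}$$
For $\theta\ge0$, put $u_n=(h_n-\theta)_+$ and $\Phi_n=\|u_n\|^2$. The constants below do not depend on $\theta$. By backward induction, every quantizer satisfies
$$\mathbb P[X_{N+1}\in\mathcal I]\le\mathbb E\,h_0(X_1)\le\theta+\|f\|\,\Phi_0^{1/2}. \tag{8}$$

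Let $i(w,x)$ be the least maximizer in (7). The map
$$(w,x)\mapsto\big(wi,\ Ax-\mathsf g(wi)\big),\qquad i=i(w,x),$$
is injective. Let $\mathsf J_n$ transport functions along this map, extending them by zero off its image. Because $|\det A|=M$, the operator $\mathsf J_n$ is a linear isometry.

Jensen's inequality gives $0\le\mathsf J_nu_n\le\mathbb E\,\tau_Zu_{n+1}$. So the inner product of these two functions is at least $\Phi_n$, and expanding the square yields
$$\mathbb E\|\mathsf J_nu_n-\tau_Zu_{n+1}\|^2\le\Phi_{n+1}-\Phi_n. \tag{9}$$
In particular, $\Phi_n$ is nondecreasing. The same pointwise bound gives
$$\int u_n(w,x)\,dx\le\frac1M\sum_i\int u_{n+1}(wi,x)\,dx\le|\mathcal I|. \tag{10}$$

Define a set $\mathcal T$ of shifts. In case (S), let $\mathcal T=\{t:0<|t|\le1\}$. In case (L), let $\mathcal T=\{t_0\}$ for a positive integer $t_0$ with $\mathbb P[Z-Z'=t_0]>0$. We claim that
$$\sup_{t\in\mathcal T}\|\Delta_tu_{n+1}\|^2\le C\,\mathbb E\|\Delta_{Z-Z'}u_{n+1}\|^2\le4C(\Phi_{n+1}-\Phi_n). \tag{11}$$
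The second inequality follows from (9). The first is immediate in case (L).

In case (S), the characteristic function $\varphi$ of $Z$ satisfies $1-|\varphi(\omega)|^2\ge c\min\{1,|\omega|^2\}$. This holds near $0$ because $Z-Z'$ is not confined to a hyperplane. It holds elsewhere because $|\varphi(\omega)|<1$ for $\omega\neq0$, and $\limsup_{|\omega|\to\infty}|\varphi(\omega)|<1$ by the Riemann–Lebesgue lemma. Plancherel's theorem now gives (11).

In both cases we can fix integers $L\ge1$ and $m\ge16$ with
$$mA^{-L}\mathcal T\subset\mathcal T. \tag{12}$$
In case (S), take $m=16$ and $L$ large. In case (L), take $L=4$ and $m=a^4$.

### C. The cost of cutting

By (11), any $k$ consecutive steps contain a time at which $\|\Delta_tu_n\|^2$ is of order $1/k$ relative to the largest $\Phi$ in that range. The triangle inequality then controls shifts of length up to $\sqrt k$. To reach length $k$, we need a stronger measure of roughness.

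For $v\in\ell^2(\mathbb Z)$, define
$$V(v)\triangleq\sup_{j_0<\dots<j_r}\sum_{l=1}^r\big(v(j_l)-v(j_{l-1})\big)^2,\qquad\mathcal D(v)\triangleq\sum_j\big(v(j+1)-v(j)\big)^2.$$
The function $V^{1/2}$ is a seminorm, and $\sup_jv(j)^2\le V(v)\le4\sum_jv(j)^2$.

**Lemma 2.** *Let $v\in\ell^2(\mathbb Z)$ be nonnegative, and let $\iota$ be a coloring of $\mathbb Z$ with finitely many colors. Put $v_i=v1_{\{\iota=i\}}$ and $v^{(r)}(j)=v(mj+r)$. Then*
$$\sum_iV(v_i)\le\frac4m\sum_{r=0}^{m-1}V(v^{(r)})+18m^2\sum_i\mathcal D(v_i).$$

*Proof.* Appendix B. ∎

For $t\ne0$ and a function $u$ on $[M]^n\times\mathbb R^d$, put
$$\mathcal V_t(u)\triangleq M^{-n}\sum_w\int_{\mathbb R^d/\mathbb Zt}V\big((u(w,x+jt))_{j\in\mathbb Z}\big)\,dx,\qquad\mathcal V(u)\triangleq\sup_{t\in\mathcal T}\mathcal V_t(u).$$
For every positive integer $R$,
$$\mathcal V_t(u)\le4\|u\|^2,\qquad\|\Delta_{Rt}u\|^2\le R\,\mathcal V_t(u). \tag{13}$$
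The second bound follows by splitting $\sum_j(v(j+R)-v(j))^2$ according to $j\bmod R$. It is linear in $R$, which is the gain over the triangle inequality.

**Lemma 3.** *In cases (S) and (L), if $0\le n<n+k\le N$, then some $n'\in[n,n+k]$ satisfies*
$$\mathcal V(u_{n'})\le C\,\Phi_{n+k}/k.$$

*Proof.* We first show that
$$\mathcal V(u_{j+L})\le\tfrac12\mathcal V(u_j)+C(\Phi_{j+L}-\Phi_j). \tag{14}$$
By (9), for each $l$ there is a $z_l$ with $\|\tau_{-z_l}\mathsf J_lu_l-u_{l+1}\|^2\le\Phi_{l+1}-\Phi_l$. Apply the isometries $\tau_{-z_l}\mathsf J_l$ to $u_j$ successively for $l=j,\dots,j+L-1$, and call the result $b$. The triangle and Cauchy–Schwarz inequalities give
$$\|b-u_{j+L}\|^2\le L(\Phi_{j+L}-\Phi_j). \tag{15}$$

By construction, there are a coloring $\iota(w,x)\in[M]^L$ and vectors $x_{wi}$ such that
$$b(wi,\ A^Lx+x_{wi})=u_j(w,x)\,1\{\iota(w,x)=i\},\qquad i\in[M]^L.$$
Let $t\in\mathcal T$ and $t'=A^{-L}t$. Apply Lemma 2 to $u_j(w,\cdot)$ on each progression $x+\mathbb Zt'$. Then integrate over $x\in\mathbb R^d/\mathbb Zt'$ and average over $w$. The Jacobian $|\det A|^L$ cancels the extra normalization $M^{-L}$, so
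$$\mathcal V_t(b)\le\frac4m\mathcal V_{mt'}(u_j)+18m^2\|\Delta_tb\|^2.$$
We also have
$$\mathcal V_t(u_{j+L})\le2\mathcal V_t(b)+8\|b-u_{j+L}\|^2,\qquad\|\Delta_tb\|^2\le2\|\Delta_tu_{j+L}\|^2+8\|b-u_{j+L}\|^2.$$
Together with (11), (12), (15) and $8/m\le\frac12$, these inequalities prove (14).

Now let $\Sigma=\sum_{0\le l\le k/L}\mathcal V(u_{n+lL})$, which is finite. By (13) and (14),
$$\Sigma\le4\Phi_n+\tfrac12\Sigma+C\Phi_{n+k}.$$
Hence $\Sigma\le C\Phi_{n+k}$. The sum has at least $k/L$ terms, and the lemma follows. ∎

### D. Continuous noise

We prove that $\pi_N\le CN^{-d}$ in case (S). For $d=1$ this is Theorem 2(ii). For $r=1,2$, put
$$H_r(k,\theta)\triangleq\max_{w\in[M]^{N-k}}\int\big(h_{N-k}(w,x)-\theta\big)_+^r\,dx.$$
Everything above applies equally to the tree of continuations of a single string $w$. By (9) and (10), therefore, $H_r$ is nonincreasing in $k$. It is also nonincreasing in $\theta$, and it is at most $|\mathcal I|$.

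*Step 1: a Nash inequality.* We claim that for each $\varepsilon>0$ there is a $C_\varepsilon\ge1$ such that
$$H_2(k+\ell,\theta)\le\varepsilon H_2(k,\theta)+C_\varepsilon\ell^{-d}H_1(k,\theta)^2\qquad\text{for }C_\varepsilon\le\ell\le N-k. \tag{16}$$
Work in the tree below a string $w\in[M]^{N-k-\ell}$. By Lemma 3, some level within $\ell$ steps of $w$ carries a function $u$ with $\mathcal V(u)\le CH_2(k,\theta)/\ell$.

Let $\bar u$ be the average of $\tau_tu$ over $|t|\le R$, where $R$ is a positive integer. By (13), $\|u-\bar u\|^2\le R\,\mathcal V(u)$. By Young's inequality and (10), $\|\bar u\|^2\le CR^{-d}H_1(k,\theta)^2$. Since $\Phi$ is nondecreasing in this tree,
$$\int u_{N-k-\ell}(w,x)^2dx\le\|u\|^2\le\frac{CR}{\ell}H_2(k,\theta)+CR^{-d}H_1(k,\theta)^2.$$
Taking $R=\lfloor\varepsilon\ell/C\rfloor$ proves (16).

*Step 2: decay without truncation.* Fix $\lambda=2^{d+2}$ and $\varepsilon=1/(2\lambda)$. With $\theta=0$ and $\ell=k\ge C_\varepsilon$, inequality (16) gives
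$$(2k)^dH_2(2k,0)\le\tfrac12k^dH_2(k,0)+C.$$
Hence $H_2(k,0)\le C_0k^{-d}$ whenever $k\le N$ is a power of $2$.

*Step 3: raising the truncation level.* Let $\ell$ be the power of $2$ in $(N/4,N/2]$. For a constant $K$, put
$$k_j=(2-2^{-j})\ell,\qquad\theta_j=K\ell^{-d}(1-2^{-j}),\qquad\eta_j=H_2(k_j,\theta_j).$$
We have $H_1(k_j,\theta_{j+1})\le\eta_j/(\theta_{j+1}-\theta_j)$. As long as $2^{-j-1}\ell\ge C_\varepsilon$, inequality (16) therefore gives
$$\eta_{j+1}\le\frac{\eta_j}{2\lambda}+C_\varepsilon K^{-2}\lambda^{j+1}\ell^d\eta_j^2.$$
If $K^2\ge2\lambda^2C_0C_\varepsilon$, induction shows that $\eta_j\le C_0\ell^{-d}\lambda^{-j}$.

The induction reaches an index $j$ with $2^j>\ell/(2C_\varepsilon)$, and at that index $\eta_j\le CN^{-2d}$. Thus $\Phi_0\le CN^{-2d}$ for $\theta=K\ell^{-d}$. Now (8) gives $\pi_N\le CN^{-d}$. ∎

### E. Integer noise

We prove that $\pi_N\le CN^{-s}$ in case (L) for every admissible $s\in(0,1)$. This gives the upper bound in (4). Put
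$$\theta=N^{-s},\qquad q=\frac2{1-s}>2,\qquad\sigma=\frac{1-s}{1+s},$$
so that $sq\sigma=1-\sigma$.

By induction from (7), $h_n(w,x)$ is at most the probability that $x+\sum_{j=1}^{N-n}a^{-j}Z_j$ lies in a certain union of $a^{N-n}$ intervals of length $a^{n-N}|\mathcal I|$. This union depends on $w$ but not on $x$. Enlarging each interval by $Ba^{n-N}$ on both sides gives a set $F_w$ with
$$h_n(w,x)\le\mathbb P[x+W\in F_w],\qquad|F_w|\le|\mathcal I|+2B. \tag{17}$$

Fix $n$ and $w$. For $j\in\mathbb Z$, put
$$\alpha_j=\int_j^{j+1}u_n(w,x)^2dx,\qquad\beta_j=\big|F_w\cap[j-B,\,j+1+B]\big|.$$
Then $\sum_j\beta_j\le C$. Let $E_\lambda=\{x\in[j,j+1):h_n(w,x)>\lambda\}$. By (17) and (3),
$$\lambda|E_\lambda|\le C(|E_\lambda|\beta_j)^{(1+s)/2},\qquad\text{so}\qquad|E_\lambda|\le C\lambda^{-q}\beta_j^{1/\sigma}.$$
Therefore
$$\alpha_j\le\int_\theta^\infty2\lambda|E_\lambda|\,d\lambda\le C\theta^{2-q}\beta_j^{1/\sigma},\qquad\text{and so}\qquad\sum_j\alpha_j^\sigma\le C\theta^{2\sigma}N^{1-\sigma}.$$

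Since $t_0\ge1$ and $\sup_j v(j)^2\le V(v)$, each $\alpha_j$ is at most the integral indexed by $w$ in the definition of $\mathcal V_{t_0}(u_n)$. Use $\sum_j\alpha_j\le(\sup_j\alpha_j)^{1-\sigma}\sum_j\alpha_j^\sigma$, and average over $w$ with Jensen's inequality. This gives, for every $n$,
$$\Phi_n\le C\theta^{2\sigma}\big(N\,\mathcal V(u_n)\big)^{1-\sigma}. \tag{18}$$

Let $\psi_n=\Phi_n/\theta^2$. Applying (18) at the time $n'$ given by Lemma 3, and using $\Phi_n\le\Phi_{n'}$, we get
$$\psi_n\le C\big(N\psi_{n+k}/k\big)^{1-\sigma}.$$
Take $n_j=N-\lfloor2^{-j}N\rfloor$ for $0\le j\le J\triangleq\lfloor\log_2N\rfloor$. Then $n_{j+1}-n_j\ge2^{-j-2}N$, so
$$\log_2^+\psi_{n_j}\le C+j+(1-\sigma)\log_2^+\psi_{n_{j+1}}.$$
Iterating, and using $\psi_{n_J}\le|\mathcal I|N^2$, we obtain
$$\log_2^+\psi_0\le\sum_{j\ge0}(C+j)(1-\sigma)^j+(1-\sigma)^J\log_2^+(|\mathcal I|N^2).$$
The right side is bounded in $N$. Hence $\Phi_0\le C\theta^2$, and (8) gives $\pi_N\le CN^{-s}$. ∎

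## IV. Generalizations

### A. Vector systems

Consider
$$X_{n+1}=AX_n+Z_n-U_n, \tag{19}$$
where $X_n,Z_n,U_n\in\mathbb R^d$ and the noise is again i.i.d. Define $\pi_N$ by (2), using $M$ bins and a ball $\mathcal I$ of positive radius.

**Theorem 4.** *Suppose that all eigenvalues of $A$ have modulus greater than $1$, and that $|\det A|=M$. Then both parts of Theorem 2 hold for (19), under the same assumptions on $X_1$ and $Z$, with $N^{-d}$ in place of $1/N$.*

*Proof.* The converse was proved in Section III-D. For achievability, we replace base-$a$ intervals by nested partitions $\mathcal P_n$ of $[0,1)^d$ into $M^n$ cells of equal volume.

To obtain $\mathcal P_n$ from $\mathcal P_{n-1}$, take a grid of unit cubes with a shared uniform random shift, and enumerate its cubes. Order the points $x$ of each cell first by the cube containing $A^nx$, and then by the first coordinate of $A^nx$. Cut the cell at $M-1$ thresholds in this order into $M$ parts of equal volume.

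Let $\kappa_n(t)$ be the expected volume of the set of $x\in[0,1)^d$ for which $x+A^{-n}t$ is outside the $\mathcal P_n$-cell of $x$. Then $\kappa_0(t)\le\sqrt d\,|t|$. For $n\geq1$, the two points can be separated in three ways:

- They are already separated by $\mathcal P_{n-1}$. This contributes $\kappa_{n-1}(A^{-1}t)$.
- Their images under $A^n$ lie in different cubes. This has probability at most $\sqrt d\,|t|$.
- A threshold separates them within one cube. There are fewer than $M^n$ thresholds, and each accounts for volume at most $2|t|M^{-n}$.

Consequently,
$$\kappa_n(t)\le(\sqrt d+2)\sum_{j\ge0}|A^{-j}t|\le C|t|.$$

Put $S_n=X_1+\sum_{j<n}A^{-j}Z_j$ and $y_n=\Theta+S_n/R$, where $\Theta$ is shared and uniform on $[0,1)^d$, and $R=KN$. At time $n$, the quantizer reports which of the $M$ parts of its $\mathcal P_{n-1}$-cell contains $y_n$. It sends an arbitrary symbol if $y_n\notin[0,1)^d$.

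Let $\mathcal G$ be the event that $y_1\in[0,1)^d$ and that $y_{n+1}$ lies in the $\mathcal P_n$-cell of $y_n$ for all $n\le N$. Each $y_n$ has density at most $1$, and is independent of $Z_n$ and of the partitions. Hence, for a large constant $K$ and all large $N$,
$$\mathbb P[\mathcal G^c]\le\mathbb P\big[y_1\notin[0,1)^d\big]+CN\,\mathbb E|Z|/R\le\tfrac14.$$

On $\mathcal G$, the controller knows the $\mathcal P_N$-cell of $y_{N+1}$. We may assume that $\mathcal I$ is centered at $0$. The controller draws $y'$ uniformly from the decoded cell and arranges that $X_{N+1}=RA^N(y_{N+1}-y')$. The image of the cell under $A^N$ has volume $1$, so
$$\mathbb P[X_{N+1}\in\mathcal I]\ge\int_{\mathcal I/R}\big(\tfrac34-\kappa_N(t)\big)\,dt\ge cN^{-d}.\qquad∎$$

### B. Recurrence

At the critical rate, one can still ask that the state return to $\mathcal I$ infinitely often. The answer depends on the dimension.

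**Theorem 5.** *Let $A$ and $M$ be as in Theorem 4, with $A=a$ if $d=1$. Let $X_1$ and $Z$ have densities, and let $\mathbb E|Z|<\infty$.*

*(i) If $d=1$, some $M$-bin causal quantizer-controller makes $X_n$ visit $\mathcal I$ infinitely often, almost surely.*

*(ii) If $d\ge2$, then $|X_n|\to\infty$ almost surely under every $M$-bin causal quantizer-controller.*

*Proof.* For (ii), condition on $\{f(X_1)\le b\}$. By Theorem 4, $\sum_n\mathbb P[X_n\in\mathcal I]<\infty$ for every ball $\mathcal I$. Apply the Borel–Cantelli lemma and let $b\to\infty$.

For (i), run the scheme of Section II-B in successive rounds, restarting each time from the current state with fresh randomness. Choose the deterministic length $N_j$ of round $j$ so large that its initial state exceeds $N_j$ in magnitude with probability at most $2^{-j}$. Within a round, the controller makes an independent guess at every step.

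Suppose that the initial state of round $j$ is at most $N_j$ in magnitude. By (5), the conditional probability of a visit during the round is then at least
$$\frac12\left(1-\Big(1-\frac{|\mathcal I|}{2(1+\mathbb E|Z|)N_j+|\mathcal I|}\Big)^{N_j}\right)\ge c.$$
Almost surely, this applies to all but finitely many rounds. Lévy's conditional Borel–Cantelli lemma gives infinitely many visits almost surely. By Fubini's theorem, the shared randomness can be fixed. ∎

## V. Conclusion

For nonconstant i.i.d. noise and an initial state with a density, the bin count $\lfloor a\rfloor+1$ of [1] cannot be lowered by weakening moment stability to stability in probability. What can be achieved with exactly $a$ bins depends on the fine structure of the noise. For instance, adding an arbitrarily small independent Gaussian to the noise of Theorem 3 changes the decay exponent from $\gamma$ to $1$.

We have not determined the decay of $\pi_N$ for general singular noise, such as noise supported on $\{0,1,\sqrt2\}$. We also do not have a closed form for $\gamma$.

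## Appendix

### A. Proof of Lemma 1

Let $\Gamma(E,F)$ denote the left side of (3). Put $E_i=E\cap[i,i+1)$ and $F_i=F\cap[i,i+1)$. Since $|W|\le B$,
$$\Gamma(E,F)=\sum_{|r|\le B+1}\sum_i\Gamma(E_i,F_{i+r}).$$
For each $r$, the Cauchy–Schwarz inequality gives
$$\sum_i(|E_i||F_{i+r}|)^{(1+s)/2}\le\Big(\sum_i\sqrt{|E_i||F_{i+r}|}\Big)^{1+s}\le(|E||F|)^{(1+s)/2}.$$
So if $s$ is not admissible, then (3) fails for every $C$ already among sets contained in unit intervals. Reducing modulo $1$, we obtain $E,F\subset\mathbb R/\mathbb Z$ with
$$\mathbb P[\zeta\in E,\ \zeta+W\in F]>a^2\Lambda\,(|E||F|)^{(1+s)/2},$$
where $\zeta$ is uniform on $\mathbb R/\mathbb Z$.

Both sides are continuous under changes of $E$ and $F$ of small measure. We may therefore take $E$ and $F$ to be finite unions of base-$a$ intervals. For large $k$, the strict inequality persists when $W$ is replaced by its partial sum $a^{-k}Y_k$. It then becomes an inequality for $P_k$, in which $|E|$ and $|F|$ are the densities of the corresponding subsets of $G_k$.

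Finally, enlarge each subset by a factor of at most $a$, so that its size is a power of $a$. This gives (6). ∎

### B. Proof of Lemma 2

Put $\mathcal D^*=\sum_i\mathcal D(v_i)$. Since $v\geq0$, we have $\mathcal D(v)\le\mathcal D^*$. We first show that
$$\sum_iV(v_i)\le2V(v)+2\mathcal D^*. \tag{20}$$

Choose a finite increasing sequence of indices for each color $i$, and let $j<k$ be consecutive terms of it. If $\iota\equiv i$ on $[j,k]$, then $v_i(k)-v_i(j)=v(k)-v(j)$. Otherwise, we use
$$(v_i(k)-v_i(j))^2\le v_i(j)^2+v_i(k)^2.$$
The first term vanishes unless $\iota(j)=i$. In that case, let $j'<k$ be the last index of the run of color $i$ that contains $j$. Then
$$v_i(j)^2\le2\big(v(j')-v(j)\big)^2+2\big(v_i(j'+1)-v_i(j')\big)^2.$$
Treat $v_i(k)^2$ symmetrically, using the first index of its run.

Over all colors and all pairs $j<k$, the increments of $v$ that appear are taken over intervals with disjoint interiors. Their squares therefore sum to at most $V(v)$. Each term of $\mathcal D^*$ appears at most once. This proves (20).

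Next fix $r$, and let $\bar v$ equal $v(mj+r)$ on $[mj+r,\,mj+r+m)$ for each $j$. Then $V(\bar v)=V(v^{(r)})$, and the Cauchy–Schwarz inequality gives $\sum_j(v(j)-\bar v(j))^2\le m^2\mathcal D(v)$. Hence
$$V(v)\le2V(v^{(r)})+8m^2\mathcal D^*.$$
Average over $r$ and substitute into (20). ∎

### C. Proof of Theorem 3(a)–(c)

*Upper bounds.* Let $s$ be admissible, and let $I$ be a bounded interval of positive length. Taking $E=[0,|I|]$ and $F=E+I$ in (3) gives
$$\mathbb P[W\in I]\le C|I|^s. \tag{21}$$
If $Z_1=\dots=Z_k=z$, then $W$ lies in a fixed interval of length $2Ba^{-k}$. So $\mathbb P[Z=z]^k\le Ca^{-ks}$ for all $k$. This proves the upper bounds in (a) and (c).

*Part (b).* If $W$ is uniform modulo $1$, then $\mathbb P[W\in F]\le|F|$ for every Borel set $F$, so $s=1$ is admissible.

Conversely, let $\gamma=1$. The base-$a$ digits of $W\bmod1$ form a stationary sequence, because $aW$ and $W$ have the same law modulo $1$. By (21), applied for all $s<1$, this sequence has entropy rate $\log a$. Its digits are therefore independent and uniform.

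*Lower bounds.* We use the classical reduction to an inequality on one digit; compare [8], [9], [14]. An invertible affine change of $Z$ does not affect $\gamma$. So we may assume that the support of $Z$ contains $0$ and has greatest common divisor $1$.

Let $\mathsf T_k\phi(x)=\mathbb E\,\phi(x+Y_k)$ on $G_k$, with norms taken under the uniform probability measure. The $L^2$ norm $\rho$ of $\mathsf T_1$ on functions of mean zero is less than $1$. We claim that for some $p\in(1,2)$, with $p'=p/(p-1)$,
$$\|\mathsf T_1\phi\|_{p'}\le\|\phi\|_p\qquad\text{for all }\phi\ge0. \tag{22}$$
Normalize $\phi=1+\chi$, where $\chi$ has mean zero. Uniformly in $p\in[\frac32,2]$, as $\chi\to0$,
$$\|\phi\|_p-\|\mathsf T_1\phi\|_{p'}\ge\tfrac12\big(p-1-(p'-1)\rho^2\big)\|\chi\|_2^2-O(\|\chi\|_2^3).$$
This proves (22) in a fixed neighborhood of $\chi=0$ for all $p$ near $2$. Outside that neighborhood, the inequality is strict at $p=2$, and compactness extends it to $p$ near $2$.

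In the setting of (c), we use Bonami's two-point inequality [14]. It states that $\|\mathsf T_1\phi\|_q\le\|\phi\|_p$ whenever $1<p\le q$ and $(1-2\varepsilon)^2\le(p-1)/(q-1)$. This gives (22) with $p=2-2\varepsilon$.

We now extend (22) to every $\mathsf T_k$ by induction. For $\phi\geq0$ on $G_k$ and $r\in G_1$, let $\phi^*(r)$ be the $L^p$ norm of $\phi$ on the coset $r+aG_k\cong G_{k-1}$. Write $Y_k=Z_k+aY_{k-1}$ and condition on $Z_k$. By the induction hypothesis and Minkowski's inequality, the $L^{p'}$ norm of $\mathsf T_k\phi$ on that coset is at most $\mathsf T_1\phi^*(r)$. Therefore
$$\|\mathsf T_k\phi\|_{p'}\le\|\mathsf T_1\phi^*\|_{p'}\le\|\phi^*\|_p=\|\phi\|_p.$$

Hölder's inequality now gives $P_k(E,F)\le\|1_E\|_p\|1_F\|_p$ for all $k$, $E$ and $F$. By Lemma 1, $s=2/p-1>0$ is admissible. In the setting of (c), this value equals $\varepsilon/(1-\varepsilon)$. ∎
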